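# When Does Truncation Destabilize Implicit Online Learning with Kernels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit updates are valued because they are stable at every step size. We ask whether this property survives in SILK, the bounded memory algorithm of Cheng et al., which discards the smallest coefficient of its kernel expansion. For the square loss it does not. With decay rate $\tau$ there is a critical buffer size, asymptotic to $\ln(1/\tau)/(2\tau)$, below which bounded data can drive the predictor to infinity. We locate it to within one slot, and show that it is the same when the oldest term is discarded instead. On i.i.d. data the two rules behave very differently. Discarding the oldest term is mean square stable for every buffer size, step size and decay rate, and approximates ridge regression. The expected loss of SILK can grow exponentially. An inexpensive test before each removal restores stability.

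## 1 Introduction

In online kernel regression a learner holds a function $f_t$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, predicts $f_t(x_t)$, and then observes a label $y_t\in\mathbb R$. Throughout, $f_1=0$ and kernels are normalized so that $k(x,x)=1$. The ILK algorithm of Cheng et al. [1] responds to each observation with the *implicit* update

$$g_t=\operatorname*{argmin}_{f\in\mathcal H}\ \tfrac12\|f-f_t\|^2+\eta\Big(\tfrac\lambda2\|f\|^2+\tfrac C2\,(f(x_t)-y_t)^2\Big).\tag{1}$$

We take the decay rate $\tau=\eta\lambda/(1+\eta\lambda)$ and the step size $h=(1-\tau)\eta C$ as the parameters, and abbreviate

$$q=1-\tau,\qquad c=\frac h{1+h},\qquad \kappa=1+\frac2h .$$

The solution of (1) is then

$$g_t=qf_t+\alpha_tk(x_t,\cdot),\qquad \alpha_t=h\,(y_t-g_t(x_t))=c\,(y_t-qf_t(x_t)).\tag{2}$$

Expanding $\|g_t-\alpha_tk(x_t,\cdot)\|^2$ and substituting $g_t(x_t)=y_t-\alpha_t/h$ gives an energy identity of a kind familiar from adaptive filtering [2]:

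$$\|g_t\|^2=q^2\|f_t\|^2+2\alpha_ty_t-\kappa\alpha_t^2.\tag{3}$$

ILK sets $f_{t+1}=g_t$. If $\tau>0$ and $|y_t|\le1$, then (3) yields $\|f_t\|^2\le1/(\kappa(1-q^2))$, however large $h$ is. Such unconditional stability is a principal reason for using implicit updates [3, 4].

Because ILK stores every observation, [1] also proposes SILK, which keeps only $\omega$ terms. The usual justification, due to Kivinen et al. [5], is that a discarded term has size $O(q^\omega)$. This requires bounded coefficients, which Lipschitz losses provide. Under the square loss, a truncation error changes later residuals. These become coefficients, which are truncated in their turn.

In this paper we determine when this feedback loop is stable. We give a sharp threshold for arbitrary sequences (Theorem 4). On i.i.d. data we prove unconditional stability when the oldest term is discarded (Theorem 7), and show that SILK lacks this property (Theorem 8), although it was introduced as an improvement on that rule.

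## 2 Truncated Implicit Updates in an RKHS

A truncated algorithm computes $g_t$ by (2). For $t\le\omega$ it sets $f_{t+1}=g_t$. Afterwards $g_t$ has $n:=\omega+1$ terms, of the form $q^{t-i}\alpha_ik(x_i,\cdot)$, and one is deleted to form $f_{t+1}$. Let $e_t$ denote the deleted coefficient, with $e_t=0$ for $t\le\omega$.

**Oldest Term (LRU)** This rule, taken from [5], deletes the term with $i=t-\omega$.

**Smallest Coefficient (SILK)** This rule deletes a term whose coefficient is smallest in absolute value. The term just added is eligible.

The following comparison lets us treat both rules at once.

**Lemma 1** *Under either rule, for every $\mu\in(0,1)$ and every $T$,*

$$\sum_{t\le T}\mu^tq^{-2t}e_t^2\ \le\ \mu^\omega\sum_{t\le T}\mu^tq^{-2t}\alpha_t^2 .$$

**Proof** Let $\tilde\alpha_t=q^{-t}\alpha_t$. All coefficients decay at the same rate, so after round $m\ge\omega$ SILK holds $\omega$ terms with the largest values among $|\tilde\alpha_1|,\dots,|\tilde\alpha_m|$. Hence, for every $m$,

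$$\sum_{t\le m}q^{-2t}e_t^2\le\sum_{\omega<t\le m}\tilde\alpha_{t-\omega}^2 .$$

For LRU this is an equality. Since $\mu^t$ is positive and decreasing, summation by parts gives the claim. ∎

### 2.1 Guarded SILK

For an expansion $g=\sum_ia_ik(x_i,\cdot)$, define $\mathcal E(g)=\|g\|^2+\kappa\sum_ia_i^2$. Deleting term $i$ changes $\mathcal E$ by

$$\Delta_i=-2a_i\,(g(x_i)+a_i/h).$$

*Guarded SILK* deletes the smallest coefficient among the terms of $g_t$ with $\Delta_i\le\tau\,\mathcal E(g_t)$. It therefore follows SILK unless the deletion would add too much energy. The values $g(x_i)$ can be maintained with $O(\omega)$ kernel evaluations per round, the same order as one prediction.

**Proposition 2** *Guarded SILK is well defined. If $\tau>0$ and $|y_t|\le1$, it satisfies $\|f_t\|\le6/\tau$ for all $h$, $\omega$ and $t$.*

**Proof** Since $\sum_i\Delta_i=-2\|g_t\|^2-2\sum_ia_i^2/h\le0$, some term passes the test. By (3), $\mathcal E(g_t)=q^2\mathcal E(f_t)+2\alpha_ty_t$. As $|\alpha_t|\le\mathcal E(g_t)^{1/2}$, this implies $\mathcal E(g_t)^{1/2}\le2+q\,\mathcal E(f_t)^{1/2}$. The deletion multiplies $\mathcal E$ by at most $1+\tau$, and $q\sqrt{1+\tau}\le1-\tau/2$. Thus

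$$\mathcal E(f_{t+1})^{1/2}\le2\sqrt2+(1-\tau/2)\,\mathcal E(f_t)^{1/2},$$

and induction gives $\mathcal E(f_t)^{1/2}\le4\sqrt2/\tau$. ∎

## 3 Theoretical Analysis

We now return to the two unmodified rules, first on arbitrary sequences and then on i.i.d. data.

### 3.1 Stability Threshold

In this subsection $0<\tau<1$.

**Definition 3** *An algorithm is* stable *if $\|f_t\|$ is bounded uniformly over time, normalized kernels, and sequences with $|y_t|\le1$. It* diverges *for a given kernel if $|f_t(x_t)-y_t|$ grows exponentially on some such sequence.*

**Theorem 4** *The following hold for both LRU and SILK.*

*(a) The algorithm is stable if*

$$q^{2n}<\kappa(1-q^2).\tag{4}$$

*(b) The algorithm diverges for the linear kernel on the unit circle if*

$$q^{2n}>\kappa(1-q^2)+(\pi\kappa/\omega)^2.\tag{5}$$

The two conditions almost meet. Fix $h$, let $\tau\to0$, and let $\omega^*$ be the real value of $\omega$ that gives equality in (4). Then

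$$\omega^*\sim\frac1{2\tau}\ln\frac1\tau .$$

The values of $\omega$ satisfying (5) form an interval, because the logarithm of the left side is affine in $\omega$ and that of the right side is convex. For small $\tau$ this interval contains the first integer above $\pi\kappa$. It also contains $\omega^*-1$, where $q^{2n}-\kappa(1-q^2)\sim4\kappa\tau^2$ and $(\pi\kappa/\omega)^2=o(\tau^2)$. Among buffer sizes above the constant $\pi\kappa$, *at most one is left undecided*.

**Proof of Theorem 4(a)** By (4) there is a $\mu\in(q^2,1)$ with $\kappa':=\kappa-\mu^n/(1-\mu)>0$. Put $\varrho=q^2/\mu<1$. The inequality $(a+b)^2\le a^2/\mu+b^2/(1-\mu)$ and (3) give

$$\|f_{t+1}\|^2\le\varrho\|f_t\|^2+\frac{2|\alpha_t|-\kappa\alpha_t^2}\mu+\frac{e_t^2}{1-\mu}.$$

Lemma 1 says that $\sum_{t\le T}\varrho^{T-t}e_t^2\le\mu^\omega\sum_{t\le T}\varrho^{T-t}\alpha_t^2$. Unrolling the recursion, and using $2a-\kappa'a^2\le1/\kappa'$, we obtain

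$$\|f_{T+1}\|^2\le\frac1\mu\sum_{t\le T}\varrho^{T-t}\big(2|\alpha_t|-\kappa'\alpha_t^2\big)\le\frac1{(\mu-q^2)\kappa'}.\qquad∎$$

Divergence will follow from a simple criterion.

**Lemma 5** *Suppose that inputs $x_t$ and signs $s_t\in\{\pm1\}$ satisfy $s_ts_{t-j}k(x_t,x_{t-j})=m_j$ for all $t>j\ge0$, and that $1/h+\sum_{j=0}^\omega q^jm_j<0$. Then LRU and SILK diverge on these inputs, with labels that vanish for all $t>\omega$.*

**Proof** By continuity, $1/h+\sum_{j=0}^\omega\gamma^{-j}m_j=0$ for some $\gamma>1/q$. For $\epsilon_0>0$ set $\alpha_t=\epsilon_0s_t(q\gamma)^t$ and

$$y_t=\frac{\alpha_t}h+\sum_{j=0}^{\min(\omega,\,t-1)}q^j\alpha_{t-j}\,k(x_t,x_{t-j}).\tag{6}$$

Then $y_t=0$ for $t>\omega$, and all $|y_t|\le1$ if $\epsilon_0$ is small. Since $q^{-t}|\alpha_t|$ increases, the oldest term is always the smallest. By (2) and induction, both algorithms produce exactly these coefficients. For $t>\omega$ we get $|f_t(x_t)|=\epsilon_0(q\gamma)^t/(cq)$. ∎

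**Proof of Theorem 4(b)** Take $x_t=(\cos t\theta,\sin t\theta)$ and $s_t=1$. By Lemma 5 it suffices to find $\theta$ at which

$$Q(\theta):=\frac1h+\sum_{j=0}^\omega q^j\cos j\theta$$

is negative. Write $\zeta=qe^{i\theta}$, $d(\theta)=|1-\zeta|$ and $\Theta(\theta)=n\theta-\arg(1-\zeta)$. Summing the geometric series and using $\operatorname{Re}\frac1{1-\zeta}=\frac12+\frac{1-q^2}{2d^2}$ gives

$$Q=\frac\kappa2+\frac{1-q^2}{2d^2}-\frac{q^n\cos\Theta}d.\tag{7}$$

Moreover $\Theta'=\omega+\operatorname{Re}\frac1{1-\zeta}>\omega$. Hence every interval of length $2\pi/\omega$ contains a point with $\cos\Theta=1$.

By (5), $q^n/\kappa$ lies in $[1-q,1+q]$, which is the range of $d$. Since $d$ is 1-Lipschitz, some $\theta$ has $\cos\Theta=1$ and $|d-q^n/\kappa|\le\pi/\omega$. At this point, by (5),

$$2\kappa d^2Q=\kappa^2(d-q^n/\kappa)^2+\kappa(1-q^2)-q^{2n}<0.\qquad∎$$

This construction uses negative kernel values, but they are not essential.

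**Proposition 6** *Let $s=\max(\sqrt\tau,\,2\pi/\omega)$. If $q^n\ge70\kappa s$, then LRU and SILK diverge for the Gaussian kernel on $\mathbb R^2$, with any bandwidth.*

For fixed $h$, the critical buffer size for the Gaussian kernel is therefore also $(\ln(1/\tau)+O(1))/(2\tau)$.

**Proof** After rescaling, $k(x,x')=e^{-\|x-x'\|^2/2}$. Expand $e^{\cos\theta-1}=\sum_{l\ge0}w_l\cos l\theta$. The exponential series shows that $w_l\ge0$ and $w_1\ge1/e$. The values at $0$ and $\pi$, and the second derivative at $0$, give

$$\sum_lw_l=1,\qquad\sum_{l\text{ odd}}w_l=\frac{1-e^{-2}}2,\qquad\sum_ll^2w_l=1.$$

In particular $w_1-\sum_{l\ge3\text{ odd}}w_l>0.3$.

Choose $\psi\in[s,2s]$ with $\cos\Theta(\psi)=1$. Let $x_t$ be the unit vector at angle $t(\pi+\psi)$, and let $s_t=(-1)^t$. The quantity in Lemma 5 becomes

$$\sum_{l\text{ odd}}w_lQ(l\psi)+\sum_{l\text{ even}}w_lQ(\pi+l\psi).\tag{8}$$

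We have $s\le1/70$ and $d(\psi)^2=\tau^2+4q\sin^2(\psi/2)$. Thus $s/2\le d(\psi)\le3s$ and $(1-q^2)/(2d(\psi)^2)\le4$. We bound the terms of (8) in four groups.

- For $l=1$, (7) gives $Q(\psi)\le\kappa/2+4-q^n/d(\psi)$.
- For odd $l\ge3$ with $l\psi\le\pi/2$, we have $d(l\psi)\ge d(\psi)$, so $Q(l\psi)\le\kappa/2+4+q^n/d(\psi)$.
- For even $l$ with $l\psi\le\pi/2$, we have $d(\pi+l\psi)\ge1$, so $Q(\pi+l\psi)\le\kappa/2+4$.
- The remaining $l$ have total weight at most $(2\psi/\pi)^2\le2s^2$. For these we use $Q\le1/h+\min(1/\tau,n)\le\kappa/2+s^{-2}$.

Therefore (8) is at most $\kappa/2+6-q^n/(10s)<0$. ∎

### 3.2 Convergence Analysis of LRU

From now on $\tau=0$ is allowed. Let the observations be drawn i.i.d. from a distribution $P$ with $\mathbb Ey^2<\infty$, where $k$ is measurable and $\mathcal H$ is separable. Write $R(f)=\mathbb E(y-f(x))^2$ and $\|f\|_P^2=\mathbb Ef(x)^2$. For LRU the threshold now disappears.

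**Theorem 7** *Let $h>0$, $\omega\ge1$ and $\tau\in[0,1)$ be arbitrary. Put $W=\sum_{j=1}^\omega q^j$, and let $f^\circ$ minimize $R(f)+\|f\|^2/(cW)$. Then LRU satisfies*

$$\big(\mathbb E\|qf_t-f^\circ\|_P^2\big)^{1/2}\le\big(hR(f^\circ)\big)^{1/2}+\varepsilon_t,\qquad\text{where}\quad\sum_{t\ge1}\varepsilon_t^2\le(1+h)\,\omega\,\mathbb Ey^2 .$$

*In particular, its expected loss and $\mathbb E\|f_t\|^2$ are bounded in $t$.*

**Proof** Write $k_t=k(x_t,\cdot)$ and $b=f^\circ/W$. The optimality condition for $f^\circ$ is $b=c\,\mathbb E[(y-f^\circ(x))k(x,\cdot)]$. Hence

$$\xi_t=c\,(y_t-f^\circ(x_t))\,k_t-b$$

has mean zero, and $\mathbb E\|\xi_t\|^2\le c^2R(f^\circ)$. Set $u_t=\alpha_tk_t-b$ for $t\ge1$, $u_t=-b$ for $-\omega<t\le0$, and $u_t=0$ for $t\le-\omega$. For $t\ge1$, the error $D_t=qf_t-f^\circ$ obeys the linear recursion

$$D_t=\sum_{j=1}^\omega q^ju_{t-j},\qquad u_t=-c\,D_t(x_t)\,k_t+\xi_t.\tag{9}$$

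*The unforced recursion.* Consider (9) with all $\xi_t$ replaced by zero and with any deterministic initial values $u_{1-\omega},\dots,u_0$. We track the untruncated sum $A_t=\sum_{j\ge1}q^ju_{t-j}$, which satisfies

$$D_t=A_t-q^\omega A_{t-\omega},\qquad A_{t+1}=q\,(A_t-c\,D_t(x_t)\,k_t).$$

Since $x_t$ is independent of the past, the conditional mean of $q^{-2}\|A_{t+1}\|^2$ equals

$$\|A_t\|^2-2c\langle A_t,D_t\rangle_P+c^2\|D_t\|_P^2=\|A_t\|^2-c\|A_t\|_P^2+cq^{2\omega}\|A_{t-\omega}\|_P^2-c(1-c)\|D_t\|_P^2 .$$

Take expectations, use $q\le1$, and sum over $t$. The terms in $A$ telescope, leaving

$$c(1-c)\sum_{t\ge1}\mathbb E\|D_t\|_P^2\le\|A_1\|^2+c\sum_{t=1-\omega}^0\|A_t\|_P^2.\tag{10}$$

*Superposition.* The solution of (9) is $D_t=D_t^0+\sum_{s=1}^{t-1}G_{t,s}\xi_s$. Here $D^0$ solves the unforced recursion with the given initial values, and the linear operator $G_{t,s}$ depends only on $x_{s+1},\dots,x_{t-1}$.

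For $D^0$, each $A_t$ with $t\le1$ is $-f^\circ$ times a number in $[0,1]$. The right side of (10) is thus at most

$$c\omega\Big(\frac{\|f^\circ\|^2}{cW}+\|f^\circ\|_P^2\Big)=c\omega\,\mathbb E[yf^\circ(x)]\le c\omega\,\mathbb Ey^2 .$$

The equality follows from the optimality condition. It implies $\|f^\circ\|_P^2\le\mathbb E[yf^\circ(x)]$, and Cauchy–Schwarz then gives the last inequality. So $\varepsilon_t^2:=\mathbb E\|D_t^0\|_P^2$ satisfies the stated bound.

The terms $G_{t,s}\xi_s$ are pairwise uncorrelated. Indeed, for $s<s'$ the centered variable $\xi_s$ is independent of $(G_{t,s},G_{t,s'},\xi_{s'})$. Their second moments depend only on $t-s$. Applying (10) conditionally on a single impulse $u_0=\xi$ therefore gives

$$\mathbb E\Big\|\sum_{s=1}^{t-1}G_{t,s}\xi_s\Big\|_P^2\le\frac{\mathbb E\|\xi\|^2}{c(1-c)}\le hR(f^\circ).$$

Minkowski's inequality proves the main bound. The last assertion follows from $\mathbb E\alpha_t^2=c^2\,\mathbb ER(qf_t)$, since $f_t$ has at most $\omega$ terms. ∎

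Truncation thus acts as a ridge penalty, and no decay is needed. For instance, let $\tau=0$, let $\mathbb E[y\mid x]=f^*(x)$ with $\|f^*\|\le B$, and let $\sigma^2=R(f^*)$. The ridge solution with penalty $1/(c\omega)$ satisfies $\|f^\circ-f^*\|_P^2\le B^2/(4c\omega)$. Also $\|\mathbb ED_t\|_P\le\varepsilon_t\to0$. Consequently

$$\limsup_{t\to\infty}\mathbb E\|f_t-f^*\|_P^2\le\frac{(1+h)^2B^2}{4h\omega}+h\sigma^2 .$$

With $h=\min\{1,B/(\sigma\sqrt\omega)\}$ this is at most $B^2/\omega+2B\sigma/\sqrt\omega$.

Implicitness matters in Theorem 7. An explicit update uses the last expression in (2) with an arbitrary gain $c$, and without truncation it is nonexpansive for $0<c\le2$. Now truncate it, take $\tau=0$, and repeat a single observation with label $1$. Then

$$\sum_{t\ge1}\alpha_tz^t=\frac{cz}{(1-z)(1+cz+\dots+cz^\omega)} .$$

The roots of the last factor have a product of modulus $1/c$, so the coefficients are unbounded whenever $c>1$. Apart from the endpoint $c=1$, *the positive gains that always survive truncation on i.i.d. data are exactly those of implicit updates*.

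### 3.3 Divergence of SILK

Lemma 1 suggests that SILK should be at least as safe as LRU. However, SILK chooses which observations to keep, and so it can extract a harmful sequence from a random stream.

**Theorem 8** *Let $\omega\ge16$, $h\ge3$ and $p>0$. There are a normalized kernel on $4n$ points and a $\tau_0>0$ with the following property. For every $\tau\in[0,\tau_0]$ there is a distribution with $|y|\le1$ such that, for SILK on i.i.d. observations, $\mathbb E|f_t(x_t)-y_t|^p$ grows exponentially in $t$.*

*If $\omega$ is odd and $h$ is sufficiently large in terms of $\omega$, the kernel can be taken to be the Gaussian kernel on points of $\mathbb R^{4n}$.*

**Proof** We arrange the points in a cycle along which SILK rejects almost everything except the next point.

*Step 1: a circulant kernel.* Let $N=4n$, and index the points by $\mathbb Z_N$. Put

$$\phi=\frac{3\pi}{2n},\qquad\Lambda=\frac{1+\cot(\phi/2)}2,\qquad\epsilon=\frac1{h(\Lambda-2)} .$$

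Since $n\ge17$ we have $\Lambda\ge4$. Hence $\epsilon\le1/6$, $\epsilon\Lambda=1/h+2\epsilon\le2/3$, and $1/c=1-2\epsilon+\epsilon\Lambda$.

Let $\chi_j=1$ if $n$ divides $j$, and $\chi_j=-1/\omega$ otherwise. These are the inner products of the vertices of a regular simplex. As $N\phi=6\pi$, the matrix

$$K_{s,t}=(1-2\epsilon)\chi_{s-t}+\epsilon\cos((s-t)\phi)+\epsilon\,\mathbf 1\{s=t\}$$

is well defined and positive definite, with unit diagonal. The values of $\chi$ sum to zero over a period. Together with the formula for a sum of cosines, this gives

$$r(m):=\sum_{j=1}^\omega K_{t+m,\,t-j}=-(1-2\epsilon)\chi_m+\sqrt2\,\epsilon\Lambda\cos\Big(m\phi+\frac{3\pi}4\Big)+\epsilon\,\mathbf 1\{m\in\{-\omega,\dots,-1\}\}.$$

We claim that

$$r(0)=r(-n)=-1/c,\qquad|r(m)|<1/c\quad\text{for all other }m\in\mathbb Z_N.\tag{11}$$

For $m\in\{0,-n\}$ the value is $-(1-2\epsilon)-\epsilon\Lambda$. For $m\in\{n,2n\}$ it is $-(1-2\epsilon)+\epsilon\Lambda$. Otherwise $|r(m)|\le(1-2\epsilon)/\omega+\sqrt2\,\epsilon\Lambda+\epsilon$, which is below $1/c$ because

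$$(\sqrt2-1)\epsilon\Lambda+\epsilon<0.45<(1-2\epsilon)(1-1/\omega).$$

*Step 2: breaking the tie in (11).* For $t=0,\dots,N-1$, subtract $\delta t$ from $K_{t,t-1}$ and add $\delta t$ to $K_{t,t-2}$, keeping $K$ symmetric. The sums $\sum_{j=1}^\omega K_{s,t-j}$ with $s=t$ are unchanged. The sum with $t=s+n$ equals $\sum_{i=1}^\omega K_{s+i,s}$, and it increases by $\delta$ unless $s=-2$. For small $\delta>0$, the matrix stays positive definite and the strict inequalities in (11) persist.

Next choose $\gamma>1$ close to $1$, and adjust each pair $K_{t,t-1}=K_{t-1,t}$ by $O(\gamma-1)$ so that

$$c\sum_{j=1}^\omega\gamma^{-j}K_{t,t-j}=-1\quad\text{for all }t.\tag{12}$$

This is possible because each adjusted pair occurs in only one of these equations. By continuity, $K$ remains positive definite and

$$c\,\Big|\sum_{j=1}^\omega\gamma^{-j}K_{s,t-j}\Big|<\gamma^{-\omega}\quad\text{whenever }s\ne t\text{ and }(s,t)\ne(-2,\,n-2).\tag{13}$$

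We take $k(s,t)=K_{s,t}$. Neither $k$ nor $\gamma$ depends on $\tau$.

*Step 3: the dynamics.* For $a>0$, say that SILK is in state $(t,a)$ at round $T$ if its stored expansion satisfies, term by term,

$$qf_T=a\sum_{j=1}^\omega\gamma^{-j}k(t-j,\cdot).$$

Suppose that point $s$ arrives with label $0$.

- If $s=t$, its coefficient is $a$ by (12). The term at $t-\omega$ is deleted, and the state *advances* to $(t+1,q\gamma a)$.
- If (13) applies, the new coefficient is strictly the smallest and is deleted. The state becomes $(t,qa)$.

To enter the cycle we use $\omega$ *seed* observations. These are the points $i=1,\dots,\omega$, with the labels (6) for $\alpha_i=\epsilon_0(q\gamma)^i$, where $\epsilon_0>0$ is small enough that the labels lie in $[-1,1]$. Presented in order, they lead to the state $(n,\epsilon_0(q\gamma)^n)$ at round $n$.

*Step 4: the distribution.* Let $\beta=\min\{1,(\gamma^p-1)/3\}$. Give weight $1$ to each point $s\ne-2$ with label $0$, weight $\beta$ to the point $-2$ with label $0$, and weight $\beta^2/\omega$ to each seed. Normalize by the total, which is at most $N+1$.

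After the first $\omega$ rounds, call a draw *bad* if it is a seed, or if it is the point $-2$ while $t=n-2$. In every state, the probabilities $\pi_+$ of advancing and $\pi_-$ of a bad draw satisfy

$$\pi_+\ge\frac\beta{N+1},\qquad\pi_-\le2\beta\pi_+ .$$

For $T\ge n$, let $M_T=a^p$ if the stream began with the seeds in order, no bad draw has followed, and the state at round $T$ is $(t,a)$. Otherwise let $M_T=0$. Then $\mathbb EM_n>0$, and by Step 3

$$\mathbb E[M_{T+1}\mid\text{past}]=q^p\big(1+\pi_+(\gamma^p-1)-\pi_-\big)M_T\ \ge\ q^p\Big(1+\frac{\beta^2}{N+1}\Big)M_T .$$

Choose $\tau_0>0$ so that the factor multiplying $M_T$ exceeds $1$ for all $\tau\le\tau_0$. An advancing draw has prediction error $a/(cq)\ge a$. Hence $\mathbb E|f_T(x_T)-y_T|^p\ge\beta\,\mathbb EM_T/(N+1)$, which grows exponentially.

*Step 5: the Gaussian kernel.* Let $\omega$ be odd, let $K'$ be the matrix of Step 1 for step size $3$, and put $\nu=3/h$. In place of Step 1 use

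$$K_{s,t}=(1-\nu)(-1)^{s-t}+\nu K'_{s,t}.$$

Then $r(m)=-(1-\nu)(-1)^m+\nu r'(m)$, where $r'$ denotes the sums for $K'$. Since $n$ is even and $1-\nu+4\nu/3=1/c$, (11) holds again.

For small $\nu$, the matrix

$$L_{s,t}=\ln\big((-1)^{s-t}K_{s,t}\big)=\nu\big((-1)^{s-t}K'_{s,t}-1\big)+O(\nu^2)$$

has zero diagonal and is positive definite on vectors whose entries sum to zero. This remains true after sufficiently small perturbations in Step 2. By Schoenberg's criterion [6], every symmetric matrix with these two properties has the form $L_{s,t}=-\|z_s-z_t\|^2/2$ with $z_s\in\mathbb R^N$. So $(-1)^{s-t}K_{s,t}$ is a Gaussian kernel matrix.

Finally, negating the feature vector and the labels of each odd point changes only the signs of the coefficients and predictions at those points. The deletions and absolute errors of SILK are unaffected. ∎

## 4 Examples

We evaluate the bounds at $\eta=1$, $\tau=5\times10^{-5}$ and $C=100$. These are the values used for the hinge loss on MNIST in [1], applied here to the square loss. The numbers below come from the formulas of Section 3, not from simulations.

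**Critical Buffer Size** Here $\kappa\approx1.020001$ and $\omega^*\approx91902.3$. Condition (5) holds at $\omega=4$ and at $\omega=91902$. Both algorithms therefore diverge for every $4\le\omega\le91902$, and are stable for every $\omega\ge91903$.

**Rate of Divergence** For the buffer size $\omega=128$ used in [1], (5) still holds with $q$ replaced by $0.987$. We may thus take $\gamma>1/0.987$ in Lemma 5. The error grows by more than $1.3\%$ per round, or a factor of $10^{11}$ over 2000 rounds in which every label is zero.

**Gaussian Kernel** Proposition 6, whose constant we have not optimized, gives divergence in the plane for all $500\le\omega\le13000$.

## 5 Outlook and Discussion

We showed that truncation can remove the unconditional stability of implicit updates, and found the buffer size at which it returns. In the worst case, discarding the smallest coefficient gains at most one slot over discarding the oldest when $\tau$ is small. On i.i.d. data, only the latter rule is always stable.

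The closest earlier analyses concern bounded updates. Besides [5], the Forgetron [7] shrinks a Perceptron to pay for removing its oldest term, and the proof of Theorem 4(a) follows that way of charging removals against progress. The averaging behind Proposition 2 is in the spirit of random removal [8]. Koppel et al. [9] control the compression error in each round, but do not fix the buffer size in advance. Mean square analyses of kernel adaptive filters, such as [10], work within the span of a dictionary. To our knowledge, none of this work treats the feedback between deletion and unbounded coefficients.

Several of our tools are classical. Positivity of sums such as $Q$ goes back to Schur and Szegő [11]. The telescoping in (10) is a Lyapunov–Krasovskii argument for a delay system. Separating initial conditions from noise is standard for stochastic least squares [12].

Our results concern the square loss with normalized kernels. They do not conflict with the experiments in [1], where hinge losses clip the coefficients. Theorem 8 is a statement about moments: its proof uses rare trajectories and a very small $\tau_0$. It remains open whether SILK can diverge with positive probability on i.i.d. data, and how much decay it needs there for mean square stability. A risk bound for guarded SILK is also open.

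### References

[1] L. Cheng, S. V. N. Vishwanathan, D. Schuurmans, S. Wang, and T. Caelli. Implicit online learning with kernels. In *Advances in Neural Information Processing Systems 19*, 2006.

[2] A. H. Sayed and M. Rupp. Error-energy bounds for adaptive gradient algorithms. *IEEE Transactions on Signal Processing*, 44(8), 1996.

[3] P. Toulis and E. M. Airoldi. Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Annals of Statistics*, 45(4), 2017.

[4] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29(3), 2019.

[5] J. Kivinen, A. J. Smola, and R. C. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 52(8), 2004.

[6] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44(3), 1938.

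[7] O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing*, 37(5), 2008.

[8] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69, 2007.

[9] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro. Parsimonious online learning with kernels via sparse projections in function space. *Journal of Machine Learning Research*, 20, 2019.

[10] M. Takizawa, M. Yukawa, and C. Richard. A stochastic behavior analysis of stochastic restricted-gradient descent algorithm in reproducing kernel Hilbert spaces. arXiv:1410.3595, 2014.

[11] I. Schur and G. Szegő. Über die Abschnitte einer im Einheitskreise beschränkten Potenzreihe. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 1925.

[12] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *Advances in Neural Information Processing Systems 26*, 2013.
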